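# On the Price of Consistency for Max-Margin Markov Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** The excess risk of the binary support vector machine bounds the excess classification error, while its Bayes risk is only twice that of the task. We study what replaces this factor of two in structured prediction, for distances and hard constraints that decompose over a graph. On every graph of bounded treewidth, with a fixed alphabet of at least four symbols, the best factor that a convex loss can guarantee is of the order of the *tree-depth* of the graph. It is attained by a new tractable loss, the Max-Sum-Min-Margin, whose margin is a weighted sum of all the entries of a dynamic programming table. For sequences of length $n$ the factor is $\Theta(\log n)$, whereas losses that embed the task need $\Omega(n)$. Without bounded treewidth the advantage of margin methods disappears: on grids, no convex loss improves on the square-root comparison inequality of least squares unless it pays a polynomial factor. The lower bounds hold for scores of any dimension and any deterministic decoding.

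## 1 INTRODUCTION

The hinge loss of the binary support vector machine (SVM) has two useful properties. First, the excess classification error of any predictor is at most its excess hinge risk (Zhang, 2004; Bartlett et al., 2006). For the logistic and quadratic losses, this holds only with a square root. Second, the guarantee is not obtained by inflating the loss, since the smallest hinge risk is twice the smallest classification error.

When the outputs $y\in\mathcal Y$ are labelings of a graph and errors are measured by a discrete loss $L$, the hinge loss is usually replaced by the Max-Margin loss (Taskar et al., 2004; Tsochantaridis et al., 2005)

$$S_{\rm M}(v,y)=\max_{y'\in\mathcal Y}\ L(y,y')+v^\top(\varphi(y')-\varphi(y)),\tag{1}$$

where $\varphi(y)$ lists the parts of $y$ and $v$ gives a score to each part. Nowak-Vila, Rudi and Bach (2022) showed that (1) keeps the second property whenever $L$ is a distance, but that it is inconsistent unless $L$ has a very special form. Their Restricted-Max-Margin loss restores consistency for some tasks. The Max-Min-Margin loss (Fathony et al., 2016; Duchi et al., 2018; Nowak-Vila et al., 2020) restores it for all tasks. However, these losses may have to be multiplied by a large constant before the first property holds, and the second is then lost. This raises two questions:

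- (i) *Is there a tractable convex loss with both properties, up to a factor that grows slowly with the size of the output?*
- (ii) *Which feature of the output structure determines the best factor? When can a convex loss improve on the square root at all?*

Our contributions are the following:

- We introduce the Max-Sum-Min-Margin loss. It uses the same scores as (1) and is computed by one linear program. On graphs of bounded treewidth, it has both properties with a factor proportional to the tree-depth, which is at most logarithmic in the number of variables. The best general bound previously known was linear.
- We prove that this order is optimal among all convex losses, on every graph of bounded treewidth. Losses that embed the task are exponentially worse.
- We prove that a large grid minor rules out any improvement on the square root, except at a polynomial cost. Consequently, on a proper minor-closed class of graphs, the best factor is bounded, logarithmic or polynomial, with nothing in between.

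## 2 PRICE OF CONSISTENCY AND MAIN RESULTS

We first extract from the binary SVM the quantity to be studied, then describe the structured setting and state the results.

### 2.1 Comparison Inequalities

Let $\mathcal Y$ be finite and let $\Delta$ be the simplex over $\mathcal Y$. Let $L$ be a non-negative loss matrix with zero diagonal and rows $L_y$. A *convex loss* is a function $S:\mathcal V\times\mathcal Y\to[0,\infty)$, convex in its first argument, where $\mathcal V$ is a convex subset of any real vector space. A *decoding* is any map $d:\mathcal V\to\mathcal Y$. With $S(v)=(S(v,y))_{y\in\mathcal Y}$, the Bayes risks and excess risks at $q\in\Delta$ are

$$H_L(q)=\min_y L_y^\top q,\qquad H_S(q)=\inf_v S(v)^\top q,$$

$$\delta L(y,q)=L_y^\top q-H_L(q),\qquad \delta S(v,q)=S(v)^\top q-H_S(q).$$

**Binary output.** For the 0-1 loss, the hinge loss with the sign decoding satisfies, with $\kappa=2$,

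$$\delta L(d(v),q)\le \delta S(v,q)\quad\text{for all } v,q,\tag{2}$$

$$H_S(q)\le\kappa\,H_L(q)\quad\text{for all } q.\tag{3}$$

Averaging (2) over the inputs turns any bound on the excess surrogate risk into the same bound for the task.

**Definition 2.1 (Price of consistency).** The price $\kappa(L)$ is the infimum of the $\kappa$ for which some convex loss and some decoding satisfy (2) and (3).

Taking $q=e_y$ in (2) gives $L(d(v),y)\le S(v,y)$, so such a loss upper-bounds $L$. Dividing $S$ by $\kappa$ shows that $\kappa(L)$ is also the best constant in $\delta L\le\kappa\,\delta S$ among convex losses with $H_S\le H_L$. This normalization is satisfied by the Max-Min-Margin loss, by the Restricted-Max-Margin loss and, for distances, by $S_{\rm M}/2$.

Our lower bounds use only the weaker requirement $H_S\le\kappa\max L$. They therefore also apply when the scale of a loss is measured by its Lipschitz constant times the radius of a ball in which each $S(\cdot,y)$ has a zero, since this product bounds $H_S$.

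**Structured prediction.** Let $G=(V,E)$ be a graph with $n$ vertices, each carrying a variable in $[R]$. Let $\mathcal F$ be a set of non-empty cliques of $G$, called *factors*. Each factor $\alpha$ has a set of allowed configurations $\mathcal Y_\alpha\subseteq[R]^\alpha$ and a distance $L_\alpha$ on this set. Distances are allowed to vanish off the diagonal. We say that $L$ *decomposes over* $G$ if

$$\mathcal Y=\{y\in[R]^V: y_\alpha\in\mathcal Y_\alpha\ \ \forall\alpha\in\mathcal F\}\neq\emptyset,\qquad L(y,y')=\sum_{\alpha\in\mathcal F}L_\alpha(y_\alpha,y'_\alpha).$$

We write $\kappa_R(G)$ for the supremum of $\kappa(L)$ over all such losses.

The vector $\varphi(y)\in\{0,1\}^D$, with $D=\sum_\alpha|\mathcal Y_\alpha|$, indicates the configuration of each factor. The marginal polytope is $\mathcal M=\operatorname{hull}\varphi(\mathcal Y)$. Since $H_L(q)$ depends only on the marginals $\mu_q=\mathbb E_{z\sim q}\varphi(z)$, we also write it as $H_L(\mu_q)$.

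The *tree-depth* $t$ of $G$ is the least height, counted in vertices, of a rooted forest on $V$ in which every edge of $G$ joins a vertex to one of its ancestors. It is $2$ for a star and $\lceil\log_2(n+1)\rceil$ for a path. If $w$ is the treewidth, then $w+1\le t\le(w+1)(1+\log_2n)$ (Nešetřil and Ossona de Mendez, 2012).

**Related works on comparison inequalities.** Least squares is consistent for every discrete loss, with a square-root inequality (Ciliberto et al., 2016). Osokin et al. (2017) stressed that the dependence of the constants on the output space is decisive in structured prediction. Consistent polyhedral losses satisfy a linear inequality with some constant (Frongillo and Waggoner, 2021).

For the Max-Min-Margin loss, the constant is the number of classes in multi-class classification (Duchi et al., 2018). It does not grow with $n$ when the loss is a sum over unconstrained single variables (Nowak-Vila et al., 2020). For general losses, Cao et al. (2025) obtain a constant of the order of the dimension of the loss, and their argument gives $\kappa(L)\le D+1$ (Appendix C). Mohri and Zhong (2026) prove linear bounds for losses defined as sums over the output space, without a normalization such as (3). Further inconsistency results for (1) are due to Fei and Luo (2026).

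Like (1), all our predictors are deterministic. If predictions may be randomized, the Max-Min-Margin loss already has constant one.

### 2.2 Main Results

**Main Result on the Price of Consistency.** The following Thm. 2.2 answers the first part of question (ii).

**Theorem 2.2 (Tree-depth determines the price).** *There is an absolute constant $c>0$ such that, for every $R\ge4$ and every graph $G$ with treewidth $w$ and tree-depth $t$,*

$$c\,\max\Big\{\frac{t}{w+1},\ w^{1/20}\Big\}\ \le\ \kappa_R(G)\ \le\ 1+2R^{3w+6}\,t .$$

*The upper bound holds for every $R$.*

Thus $\kappa_R(G)=\Theta(t)$ for fixed $w$ and $R\geq4$, graph by graph. On an arbitrary class of graphs, the price is bounded if and only if the tree-depth is bounded.

**The Max-Sum-Min-Margin Loss.** The Bayes risk $H_L(\mu)$ can be computed by dynamic programming. The table has one entry $h_s(\mu)$ for each subproblem $s$, and this entry is a minimum over $m_s$ alternatives (see Sec. 3.2). The Max-Min-Margin loss uses the final value $H_L(\mu)$ as its margin. We use the whole table:

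$$\Psi(\mu)=H_L(\mu)+\sum_s(m_s-1)\,h_s(\mu),$$

$$S_{\rm MSM}(v,y)=\max_{\mu\in\mathcal M}\ \Psi(\mu)-\Psi(\varphi(y))+v^\top(\mu-\varphi(y)),\qquad v\in\mathbb R^D.\tag{4}$$

This is a polyhedral Fenchel–Young loss (Blondel et al., 2020). Its subgradients have the form $\mu-\varphi(y)$ with $\mu\in\mathcal M$, as for (1).

**Theorem 2.3 (Guarantees for $S_{\rm MSM}$).** *Let $L$ decompose over a graph with $n$ vertices, treewidth $w$ and tree-depth $t$. The dynamic program can be chosen so that, for some $\Lambda\le R^{3w+6}t$:*

1. *$S_{\rm MSM}$ satisfies (2) with a suitable decoding, and (3) with $\kappa=1+2\Lambda$.*
2. *For every $q$, the risk $S_{\rm MSM}(v)^\top q$ has a minimizer whose scores on each factor $\alpha$ are at most $(1+\Lambda)\max L_\alpha$ in absolute value.*
3. *The loss and the decoding are obtained from a linear program with $O(nR^{3w+6})$ variables and constraints.*

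The theorem covers the following tasks:

- *Sequences.* On a path, bisection gives $\Lambda\le R^3\lceil\log_2(n+1)\rceil$. This includes losses on adjacent pairs of labels. It also includes the Hamming loss on the words of a regular language, by storing the state of the automaton with each letter.
- *Hierarchical classification.* The distance in a weighted tree with $N$ nodes, restricted to the leaves or to any other set of nodes, has price $O(\log N)$ (Appendix B.1).
- *Matchings.* The Hamming loss on the matchings of a graph with bounded degree and treewidth has price $O(\log n)$. Each variable names the partner of its vertex.

**Limits of Convex Losses.** A loss $S$ *embeds* $\kappa L$ exactly when $H_S=\kappa H_L$ (Finocchiaro et al., 2019). This is how Nowak-Vila, Rudi and Bach (2022) prove consistency of the three earlier max-margin losses. The following Prop. 2.4 shows that this route cannot reach the optimal price.

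**Proposition 2.4 (Lower bounds on trees).** *Let $R\ge4$, and let $G$ contain as a subgraph a tree with $N\ge2$ vertices and maximum degree at most three. There is a loss $L$ decomposing over $G$, with $\max L=1$, such that every convex loss satisfying (2) has $\sup_q H_S(q)\ge\ln N-1$. If moreover $H_S=\kappa H_L$, then $\kappa\ge N$.*

For sequences, embedding therefore costs $n$, while $\log n$ is achievable. The next result concerns every exponent in the comparison inequality.

**Theorem 2.5 (Square-root barrier on grids).** *Let $R\ge4$ and $\ell\ge1$, and let $G$ contain the $(\ell+1)\times2^\ell$ grid as a minor. There is a loss $L$ decomposing over $G$, with $\max L=1$, with the following property. For every convex loss with $H_S\le1$ and every decoding, some pair $(v,q)$ satisfies*

$$\delta L(d(v),q)>\frac1{160}\Big(2^{-\ell/2}+2^{\ell/2}\,\delta S(v,q)\Big).\tag{5}$$

*In particular, an inequality $\delta L\le C\,(\delta S)^\beta$ with $\beta\in(0,1]$ requires $C\ge2^{\ell(\beta-1/2)}/160$, and $\kappa(L)\ge2^{\ell/2}/160$.*

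On the same task, least squares achieves $\beta=1/2$ with $C=2$ (Appendix C). The threshold $1/2$ is thus exact. Since this grid has treewidth at most $\ell+1$, an exponential dependence on $w$ in Thm. 2.2 is also unavoidable.

**Corollary 2.6 (Trichotomy).** *Fix $R\ge4$ and a non-empty minor-closed class of graphs that omits some graph. Let $\kappa_n$ be the largest $\kappa_R(G)$ over its members with at most $n$ vertices.*

1. *If the class omits some path, then $\kappa_n=\Theta(1)$.*
2. *If it contains all paths and omits some planar graph, then $\kappa_n=\Theta(\log n)$.*
3. *If it contains all planar graphs, then $\kappa_n$ lies between $\Omega(\sqrt{n/\log n})$ and $O(n)$. Moreover, in the normalization of Thm. 2.5, any exponent $\beta\in(1/2,1]$ requires a constant $\Omega((n/\log n)^{\beta-1/2})$.*

## 3 BACKGROUND AND PRELIMINARY RESULTS

### 3.1 Background on Graph Decompositions

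We use three known results, in which $C_1$ and $C_2$ are absolute constants.

- **(G1)** (Robertson and Seymour, 1986.) If $G$ has treewidth $w$ and $U\subseteq V$, there is a set $Z$ of at most $w+1$ vertices such that each component of $G-Z$ contains at most $|U|/2$ vertices of $U$.
- **(G2)** (Czerwiński et al., 2021.) Let $a,b$ be positive integers. A graph of tree-depth at least $C_1ab$ has treewidth at least $a$, or contains as a subgraph a tree of maximum degree at most three and tree-depth at least $b$.
- **(G3)** (Chuzhoy and Tan, 2021.) For $g\ge2$, a graph of treewidth at least $C_2g^{10}$ contains the $g\times g$ grid as a minor.

### 3.2 Preliminary Results

**The dynamic program.** We use recursive conditioning (Darwiche, 2001). A *decomposition* of $G$ is a rooted forest of connected vertex sets, called *blocks*. The roots are the components of $G$. Each block $C$ has a non-empty *pivot set* $X_C\subseteq C$, and its children are the components of $G[C\setminus X_C]$. The pivot sets partition $V$.

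Let $\partial C$ be the set of neighbors of $C$ outside $C$, and let $\mathcal F_C$ be the set of factors meeting $C$. These factors lie in $C\cup\partial C$. A child $C'$ of $C$ has $\partial C'\subseteq\partial C\cup X_C$. A clique cannot meet two sibling blocks or two roots, so the blocks meeting a factor form a path starting at a root. We *charge* the factor to the last block of this path.

A *subproblem* is a pair $s=(C,b)$, with $b\in[R]^{\partial C}$, for which the set

$$\mathcal Y_s=\{a\in[R]^{C\cup\partial C}: a_{\partial C}=b,\ a_\alpha\in\mathcal Y_\alpha\ \ \forall\alpha\in\mathcal F_C\}$$

is non-empty. Each root block has exactly one subproblem. The *choices* of $s$ are the values $j=a_{X_C}$ with $a\in\mathcal Y_s$, and $m_s$ is their number. A choice determines one subproblem $s'$ in each child block, which we write $(s,j)\to s'$.

Set $L_\alpha(a_\alpha,\mu)=\sum_{a'}L_\alpha(a_\alpha,a')\mu_{\alpha,a'}$, and define

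$$h_s(\mu)=\min_{a\in\mathcal Y_s}\sum_{\alpha\in\mathcal F_C}L_\alpha(a_\alpha,\mu).$$

The pair $(s,j)$ fixes the configuration of every factor charged to $C$. Let $c_{s,j}(\mu)$ be the sum of $L_\alpha(a_\alpha,\mu)$ over these factors. Once $j$ is fixed, the children can be optimized independently. Hence the *reduced costs*

$$r_{s,j}(\mu)=c_{s,j}(\mu)+\sum_{(s,j)\to s'}h_{s'}(\mu)-h_s(\mu)$$

are non-negative, and for each $s$ at least one of them vanishes. The values $h_s(\mu)$ at the roots sum to $H_L(\mu)$.

The *load* of the dynamic program is

$$\Lambda=\max_{\alpha\in\mathcal F}\ \sum_{s=(C,b):\ \alpha\in\mathcal F_C}(m_s-1).$$

It counts the comparisons that a single factor can influence. The following Lemma 3.1 is proved in Appendix A.

**Lemma 3.1 (Shallow decompositions).** *A graph with treewidth $w$ and tree-depth $t$ has a decomposition of height at most $t$ in which $|\partial C|+|X_C|\le3w+6$ for every block. Consequently $\Lambda\le R^{3w+6}t$, and there are at most $nR^{3w+6}$ pairs $(s,j)$.*

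**Flows.** We use the linear programming description of a dynamic program (Martin et al., 1990). A *flow with supply* $\sigma\ge0$ is a family $f_{s,j}\ge0$ such that, for every subproblem $s$,

$$\sum_jf_{s,j}=\sigma_s+\sum_{(s',j')\to s}f_{s',j'}.\tag{6}$$

Its cost is $c_f(\mu)=\sum_{s,j}f_{s,j}c_{s,j}(\mu)$, which is bilinear in $(f,\mu)$.

**Lemma 3.2 (Cost of a flow).** *The flows with supply $\sigma$ form a non-empty polytope, and each of them satisfies*

$$c_f(\mu)=\sum_s\sigma_sh_s(\mu)+\sum_{s,j}f_{s,j}\,r_{s,j}(\mu).\tag{7}$$

*In particular, $\min_fc_f(\mu)=\sum_s\sigma_sh_s(\mu)$.*

*Proof.* Flows are obtained by distributing the right side of (6) among the choices, from the roots downwards. So they exist and are bounded. In $\sum f_{s,j}r_{s,j}$, the coefficient of $h_s$ is the inflow of $s$ minus its outflow, which is $-\sigma_s$. This gives (7). The minimum is attained by using only choices of zero reduced cost. ∎

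**A consequence of convexity.** All our lower bounds rest on the following Lemma 3.3. Let

$$K_S=\{\xi\in\mathbb R^{\mathcal Y}:\ \xi^\top q\ge H_S(q)\ \ \forall q\in\Delta\}.$$

This set contains every $S(v)$. Its elements are non-negative, because $H_S(e_y)\ge0$.

**Lemma 3.3 (Exchange).** *Let $S$ be a convex loss and let $\eta\ge0$. Assume that $\delta L(d(v),q)\le\delta S(v,q)+\eta$ for all $v,q$. Then for every $\xi\in K_S$ there is $y\in\mathcal Y$ such that*

$$\xi-L_y+\sum_z\pi_zL_z+\eta\mathbf 1\in K_S\qquad\text{for all }\pi\in\Delta.\tag{8}$$

*Proof.* Let $U=\{\xi:\xi\ge S(v)\text{ for some }v\}$. This set is convex because $S$ is convex. A point $\xi$ outside the closure of $U$ is strictly separated from $U$ by a non-zero vector. This vector is non-negative because $U$ is closed upwards, so we may normalize it to some $q\in\Delta$, and then $\xi^\top q<H_S(q)$. Hence $K_S$ is the closure of $U$.

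If $\xi\ge S(v)$, take $y=d(v)$. The inner product of the vector in (8) with any $q\in\Delta$ is at least $S(v)^\top q-\delta L(y,q)+\eta\ge H_S(q)$. So the claim holds on $U$. For each of the finitely many $y$, condition (8) is closed in $\xi$, so the claim extends to the closure. ∎

## 4 ANALYSIS OF THE PRICE OF CONSISTENCY

### 4.1 Analysis of the Max-Sum-Min-Margin Loss

If $m$ units of flow are divided among $m$ choices, one choice receives a full unit. Cao et al. (2025) apply this pigeonhole argument once, to a mixture of complete outputs. We apply it at every subproblem. Because each subproblem has its own supply, the costs of successive levels add up instead of multiplying. The outcome resembles the depth bound for the tournament reductions of Beygelzimer et al. (2009), but it comes from a single convex loss.

*Proof of Thm. 2.3.* Take the decomposition of Lemma 3.1 and write $S=S_{\rm MSM}$. Set $\sigma_s=m_s$ at the roots and $\sigma_s=m_s-1$ elsewhere, so that $\Psi=\sum_s\sigma_sh_s$. Let

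$$\Phi(v)=\max_{\mu\in\mathcal M}\Psi(\mu)+v^\top\mu .$$

Then $S(v,y)=\Phi(v)-\Psi(\varphi(y))-v^\top\varphi(y)$ is convex and non-negative.

**First part: the Bayes risk.** Fix $q$. We have $\Phi(v)\ge\Psi(\mu_q)+v^\top\mu_q$ for all $v$. Choose a minimizer $a^s\in\mathcal Y_s$ in each $h_s(\mu_q)$, and define $v^\star$ by

$$v^\star_{\alpha,a'}=-\sum_{s=(C,b):\ \alpha\in\mathcal F_C}\sigma_s\,L_\alpha(a^s_\alpha,a').$$

Then $\Psi(\mu)+\mu^\top v^\star\le0$ on $\mathcal M$, with equality at $\mu_q$. Hence $v^\star$ minimizes $S(v)^\top q$, which proves item 2. We also obtain

$$H_S(q)=\Psi(\mu_q)-\mathbb E_{z\sim q}\Psi(\varphi(z)),\qquad \delta S(v,q)=\Phi(v)-\Psi(\mu_q)-v^\top\mu_q.\tag{9}$$

**Second part: inequality (3).** Let $y^\star$ be optimal for $q$. For a subproblem $s=(C,b)$, the function $L_C=\sum_{\alpha\in\mathcal F_C}L_\alpha$ satisfies the triangle inequality. Let $a\in\mathcal Y_s$ minimize $L_C(a,y^\star)$. Then

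$$h_s(\mu_q)\le L_C(a,y^\star)+\mathbb E_{z\sim q}L_C(y^\star,z),\qquad h_s(\varphi(z))\ge L_C(a,y^\star)-L_C(y^\star,z).$$

Since $H_L(\varphi(z))=0$, the first identity of (9) gives

$$H_S(q)\le H_L(q)+2\sum_{s=(C,b)}(m_s-1)\,\mathbb E_{z\sim q}L_C(y^\star,z)\le(1+2\Lambda)H_L(q).$$

The last step holds because each $L_\alpha$ appears in the sum with total weight at most $\Lambda$.

**Third part: inequality (2).** By Lemma 3.2 and the minimax theorem,

$$\Phi(v)=\min_f\ \max_{\mu\in\mathcal M}\ c_f(\mu)+v^\top\mu,\tag{10}$$

where $f$ ranges over the flows with supply $\sigma$. Let $f$ be a minimizer, selected by any fixed rule.

The decoding starts at the root subproblems. At each visited $s$, it selects a choice $j$ with the largest $f_{s,j}$ and continues to all $s'$ with $(s,j)\to s'$. It visits one subproblem per block and returns an output $\hat y=d(v)\in\mathcal Y$.

Every selected pair has $f_{s,j}\ge1$. Indeed, a root subproblem has outflow $m_s$. Any other visited subproblem has supply $m_s-1$ and, by induction, inflow at least one. In both cases at least $m_s$ units are divided among $m_s$ choices.

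The indicator $\hat f$ of the selected pairs therefore satisfies $\hat f\le f$. It is a flow with supply one at the roots and zero elsewhere, and $c_{\hat f}(\mu_q)=L_{\hat y}^\top q$. Using (9), (10) and then (7) twice, we get, for every $q$,

$$\delta S(v,q)\ge c_f(\mu_q)-\Psi(\mu_q)=\sum_{s,j}f_{s,j}r_{s,j}(\mu_q)\ge\sum_{s,j}\hat f_{s,j}r_{s,j}(\mu_q)=\delta L(\hat y,q).$$

**Fourth part: computation.** The inner maximum in (10) is attained at some $\varphi(y')$, and its objective is a sum over factors. It is thus computed by the same dynamic program, with maxima in place of minima. Let $g_{s,j}(f,v)$ be the contribution of the factors charged to the block of $s$, in the configuration fixed by $(s,j)$. This is linear in $(f,v)$. Then $\Phi(v)$ is the minimum of $\sum_{s\text{ root}}\theta_s$ over flows $f$ and real numbers $\theta_s$ satisfying

$$\theta_s\ge g_{s,j}(f,v)+\sum_{(s,j)\to s'}\theta_{s'}\qquad\text{for all }(s,j).$$

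This linear program has the stated size and provides the flow used for decoding. The term $\Psi(\varphi(y))$ takes one pass of the dynamic program. ∎

### 4.2 Lower Bounds on Trees

*Proof of Prop. 2.4.* The 0-1 loss on $N$ outputs decomposes over $G$ (Appendix B.1). For this loss and $\eta=0$, the vector in (8) is $\xi+e_y-\pi$. We use the classical strategy for the cup game (Dietz and Sleator, 1987).

We claim that for every $\xi\in K_S$ and every non-empty $A\subseteq\mathcal Y$, some $z\in A$ has $\xi_z\ge\ln|A|$. This is clear when $|A|=1$. Otherwise, let $y$ be given by Lemma 3.3. Choose $A'\subseteq A\setminus\{y\}$ with $|A'|=|A|-1$, and let $\pi$ be uniform on $A'$. By induction applied to $\xi+e_y-\pi$, some $z\in A'$ has

$$\xi_z\ge\ln|A'|+1/|A'|\ge\ln|A|.$$

This proves the claim. Hence the $i$-th smallest entry of $\xi$ is at least $\ln i$, and the mean of $\xi$ is at least $\ln(N!)/N\ge\ln N-1$. Taking $\xi=S(v)$ bounds $H_S$ at the uniform distribution.

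If $H_S=\kappa H_L$, then $\xi=\kappa(1-1/N)\mathbf 1$ belongs to $K_S$. Let $y$ be given by Lemma 3.3 and let $\pi$ be uniform on $\mathcal Y\setminus\{y\}$. Testing $\xi+e_y-\pi$ against $q=\pi$ gives

$$\kappa\Big(1-\frac1N\Big)-\frac1{N-1}\ge\kappa\Big(1-\frac1{N-1}\Big),$$

which is $\kappa\ge N$. ∎

### 4.3 Lower Bounds on Grids

**The task.** Let $k=2^\ell$ and $m=k-1$. For $u\in\mathbb F_2^\ell$, let $a_u=((-1)^{u\cdot i})_{i\ne0}\in\{\pm1\}^m$ be the Hadamard codeword of $u$. The outputs are pairs $(o,\tau)$ of two kinds:

- the $k$ *codewords* $(a_u,0)$;
- the *free outputs* $(z,\tau)$, with $z\in\{\pm1\}^m$ and $\tau\in\{1,2,3\}$.

The loss is

$$L\big((o,\tau),(o',\tau')\big)=\|o-o'\|_1+\rho(\tau,\tau')=m-o^\top o'+\rho(\tau,\tau'),$$

where $\rho$ is the distance in a star with center $0$, leaves $1,2,3$ and edges of length $6m$. Thus $\max L=14m$. Appendix B.2 shows that this task decomposes over every graph with an $(\ell+1)\times2^\ell$ grid minor.

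Let $\Gamma$ be the lattice generated by the $m$ vectors $a_u-a_0$, $u\neq0$. The matrix with rows $(1,a_u)$ is a Hadamard matrix of order $k$. Subtracting the row $(1,a_0)$ from the others shows that $\Gamma$ has determinant $k^{k/2}$.

The proof below adapts the volume argument behind the determinant bound in discrepancy theory (Lovász et al., 1986). It uses an inequality of the type studied by Carl and Pajor (1988), which we prove in Appendix B.3.

**Lemma 4.1 (Volume and width).** *Let $X\subset\mathbb R^m$ be non-empty, convex and compact. Let $\omega(X)=\mathbb E\max_{x\in X}x^\top z$, with $z$ uniform on $\{\pm1\}^m$. Then $\operatorname{vol}(X)\le(2\omega(X))^m/m!$.*

**Proposition 4.2.** *Let $S$ be a convex loss such that $\delta L(d(v),q)\le\delta S(v,q)+\eta$ for all $v,q$, where $\eta\ge0$. If $\bar q$ is uniform on the free outputs, then*

$$H_S(\bar q)+m\eta\ge\frac{m\sqrt k}{2e}.$$

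*Proof.* Let $\nu_z$ be uniform on $(z,1),(z,2),(z,3)$. For a codeword $y=(a_u,0)$ we have $L_y^\top\nu_z=7m-a_u^\top z$. For a free output $y$ we have $L_y^\top\nu_z\ge\frac23\cdot12m=8m$. Set $b(y)=a_u$ in the first case and $b(y)=a_0$ in the second. Then, for all $y$ and $z$,

$$L_y^\top\nu_z\ge7m-b(y)^\top z.\tag{11}$$

Fix any score $v$ and consider the polytope

$$X=\{x\in\mathbb R^m:\ x^\top z\le S(v)^\top\nu_z+m\eta\ \ \forall z\in\{\pm1\}^m\}.$$

We claim that $X$ meets every coset of $\Gamma$ in $\mathbb R^m$. Each coset contains a point $p=\sum_{u\ne0}\lambda_u(a_u-a_0)$ with $\lambda_u\in[0,1]$.

Starting from $S(v)$, apply Lemma 3.3 successively, once for each $u\ne0$. At step $u$, let $y_u$ be the output provided by the lemma. Let $\pi$ put mass $\lambda_u$ on $(a_u,0)$ and mass $1-\lambda_u$ on $(a_0,0)$. The final vector lies in $K_S$, so it is non-negative. Taking its inner product with $\nu_z$ and using (11) gives

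$$0\le S(v)^\top\nu_z+m\eta+\sum_{u\ne0}\big(b(y_u)-a_0-\lambda_u(a_u-a_0)\big)^\top z\qquad\text{for all }z.$$

Hence $p-\sum_{u\neq 0}(b(y_u)-a_0)$ belongs to $X$. This point lies in $p+\Gamma$, which proves the claim.

It follows that $\operatorname{vol}(X)\ge k^{k/2}$. By the definition of $X$ and Lemma 4.1,

$$S(v)^\top\bar q+m\eta\ \ge\ \omega(X)\ \ge\ \tfrac12\big(m!\,k^{k/2}\big)^{1/m}\ \ge\ \frac{m\sqrt k}{2e}.$$

It remains to take the infimum over $v$. ∎

*Proof of Thm. 2.5.* Take the loss $L/(14m)$, and suppose that (5) fails for all $(v,q)$. Then Prop. 4.2 applies to $L$ with

$$S'=\frac{14m\sqrt k}{160}\,S,\qquad\eta=\frac{14m}{160\sqrt k}.$$

Since $H_S\le1$ and $m<k$, we have $H_{S'}(\bar q)+m\eta<\frac{28}{160}m\sqrt k<\frac{m\sqrt k}{2e}$. This contradiction proves (5).

The bound on $C$ follows from (5) and the inequality $x+x'\ge x^{1-\beta}(x')^\beta$ for $x,x'\ge0$. Finally, if $S$ satisfies (2) and (3), apply this bound to $S/\kappa$ with $\beta=1$ and $C=\kappa$. ∎

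### 4.4 General Graphs

*Proof of Thm. 2.2.* The upper bound is Thm. 2.3. We always have $\kappa_R(G)\ge1$, because a single vertex carries the binary 0-1 loss and (2) implies $H_S\ge H_L$. By decreasing $c$, it therefore suffices to prove each lower bound when it exceeds a fixed constant.

Let $b=\lfloor t/(C_1(w+1))\rfloor$. By (G2) with $a=w+1$, the graph contains a tree of maximum degree at most three and tree-depth at least $b$. Removing centroids recursively shows that a tree with $N$ vertices has tree-depth at most $1+\log_2N$. Hence $N\ge2^{b-1}$, and Prop. 2.4 gives $\kappa_R(G)\ge(b-1)\ln2-1$. The same task forces $\kappa\ge2^{b-1}$ for losses that embed a multiple of it.

Let $g=\lfloor(w/C_2)^{1/10}\rfloor$ and $\ell=\lfloor\log_2g\rfloor$. By (G3), the graph has a $g\times g$ grid minor. This grid contains the $(\ell+1)\times2^\ell$ grid, so Thm. 2.5 gives $\kappa_R(G)\ge\sqrt{g/2}/160$. ∎

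*Proof of Cor. 2.6.* If a path is omitted, depth-first search forests have bounded height. The tree-depth is then bounded, and Thm. 2.2 gives item 1.

Every planar graph is a minor of a grid. So if a planar graph is omitted, (G3) bounds the treewidth, and the tree-depth is $O(\log n)$. Thm. 2.2 gives the upper bound in item 2, and Prop. 2.4 applied to paths gives the lower bound.

For item 3, apply Thm. 2.5 with the largest $\ell$ such that $(\ell+1)2^\ell\le n$. For the upper bound, graphs excluding a fixed minor have bounded degeneracy (Mader, 1967). They thus have $O(n)$ cliques, all of bounded size, and $\kappa(L)\le D+1=O(n)$ by Appendix C. ∎

## 5 CONCLUSION AND FUTURE DIRECTIONS

We have shown that the two guarantees of the binary SVM extend to Markov networks of bounded treewidth at a price proportional to the tree-depth, and that no convex loss does better in the worst case. Reaching this price requires giving up embedding, since the optimal scores of (4) record the solutions of all subproblems. On grids, the square root of least squares cannot be improved except at a polynomial cost.

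Several questions remain open. The exact growth of the price on planar graphs is unknown, as is the analogue of Thm. 2.2 for alphabets of two or three symbols. The Hamming loss on all permutations is not covered by our logarithmic bound. Finally, the optimal scores of (4) carry more information than those of the Max-Min-Margin loss, and we have not studied how hard they are to approximate in a given hypothesis space.

---

# Supplementary Material

**Outline.** Appendix A constructs the shallow decomposition. Appendix B encodes the hard tasks on graphs and proves the volume inequality. Appendix C recalls two known upper bounds in our normalization.

## A SHALLOW DECOMPOSITIONS

*Proof of Lemma 3.1.* We combine an optimal tree-depth forest with the standard device of halving the boundary by a separator (see Bodlaender et al., 1995).

Fix a rooted forest $T$ of height $t$ as in the definition of tree-depth. Every connected set $C$ has a *top vertex*, which is an ancestor in $T$ of all the other vertices of $C$. We build the blocks from the roots downwards, maintaining $|\partial C|\le2w+4$. This holds at the roots, whose boundaries are empty.

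Given $C$, let $x$ be its top vertex and let $Z$ be given by (G1) for $U=\partial C$. Set $X_C=\{x\}\cup(Z\cap C)$, so that $|X_C|\le w+2$.

A child $C'$ is connected and disjoint from $Z$, so it lies in one component $Q$ of $G-Z$. Every vertex of $\partial C'$ outside $Z\cup\{x\}$ belongs to both $\partial C$ and $Q$. Therefore

$$|\partial C'|\le(w+2)+|\partial C|/2\le2w+4.$$

The top vertex of $C'$ is strictly deeper in $T$ than $x$, so the decomposition has height at most $t$.

Each block has at most $R^{|\partial C|+|X_C|}\le R^{3w+6}$ pairs $(s,j)$. A factor meets at most $t$ blocks, and there are at most $n$ blocks. The last two claims follow. ∎

## B RESULTS USED IN THE LOWER BOUNDS

Suppose that a task decomposes over a minor $G'$ of $G$ using only vertex and edge factors. Then it also decomposes over $G$, with the same alphabet. To see this, force equality along a spanning tree of each branch set. Place each factor of $G'$ on a corresponding vertex or edge of $G$, and pin all unused vertices to one value. The new outputs are in bijection with the old ones, and the loss is unchanged.

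### B.1 Encoding on Trees

Take a tree with $N$ vertices and maximum degree at most three. Root it at a leaf, so that each vertex has at most two children. Each vertex takes one of at most four values: *off*, *stop*, or a pointer to one of its children. The constraints are:

- the root is not off;
- any other vertex is not off exactly when its parent points to it.

An output is then a path from the root to the unique vertex with value *stop*, so there are $N$ outputs. The vertex distances

$$L_x(y_x,y'_x)=\tfrac12\,\big|1(y_x=\text{stop})-1(y'_x=\text{stop})\big|$$

sum to $1(y\ne y')$.

For hierarchical classification, first make the hierarchy binary by inserting edges of length zero. This at most doubles its size. Use the same encoding, allowing *stop* only at the nodes that are labels. Give a vertex $x$ the distance $\gamma_x\,|1(y_x=\text{off})-1(y'_x=\text{off})|$, where $\gamma_x$ is the length of the edge above $x$. These distances sum to the tree distance. Since $w=1$ and $t=O(\log N)$, Thm. 2.3 gives a price of $O(\log N)$.

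### B.2 Encoding on Grids

Index the rows of the grid by $r=1,\dots,\ell+1$. Index its columns by $i\in\mathbb F_2^\ell$, with $i=0$ first. Each vertex has four possible values:

| | column $i=0$ | column $i\neq0$ |
|---|---|---|
| row $r\le\ell$ | bits $(u_r,b)$ | bits $(u_r,p_{r,i})$ |
| row $\ell+1$ | $\tau\in\{0,1,2,3\}$ | a bit $b$ and a sign $o_i$ |

We impose the following constraints, each of which involves one vertex or one edge:

- Adjacent copies of $u_r$ are equal, and so are adjacent copies of $b$.
- Both neighbors of the vertex holding $\tau$ have $b=1$ if and only if $\tau=0$.
- In column $0$, if $b=0$ then $u_r=0$.
- For $i\ne0$, we have $p_{1,i}=u_1i_1$ and $p_{r,i}=p_{r-1,i}+u_ri_r$ modulo 2 for $2\le r\le\ell$.
- For $i\ne0$, if $b=1$ then $o_i=(-1)^{p_{\ell,i}}$.

The solutions with $b=1$ correspond to the codewords $(a_u,0)$. Those with $b=0$ correspond to the free outputs. The loss of Sec. 4.3 is the sum of the vertex distances $|o_i-o'_i|$ and $\rho(\tau,\tau')$ on the last row. Their diameters sum to $2m+12m=14m$.

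### B.3 Volume and Width

*Proof of Lemma 4.1.* We argue by induction on $m$. For $m=1$, the set $X$ is an interval of length $2\omega(X)$.

For $m\ge2$, write $x=(x_1,x')$ and $z=(z_1,z')$. Let

$$\omega_\pm=\mathbb E_{z'}\max_{x\in X}\big(\pm x_1+x'^\top z'\big),$$

so that $\omega:=\omega(X)=(\omega_++\omega_-)/2$. For a non-empty slice $X_\lambda=\{x':(\lambda,x')\in X\}$, we have $\omega_\pm\ge\pm\lambda+\omega(X_\lambda)$. With $\lambda_0=(\omega_+-\omega_-)/2$, this gives

$$0\le\omega(X_\lambda)\le\omega-|\lambda-\lambda_0|.$$

By the induction hypothesis,

$$\operatorname{vol}(X)\le\int_{-\omega}^{\omega}\frac{\big(2(\omega-|\lambda|)\big)^{m-1}}{(m-1)!}\,d\lambda=\frac{(2\omega)^m}{m!}.\qquad∎$$

## C TWO GENERAL UPPER BOUNDS

**The dimension bound** (after Cao et al., 2025). Let $S_{\rm MM}$ be the loss (4) with $H_L$ in place of $\Psi$. This is the Max-Min-Margin loss, whose Bayes risk is $H_L$. Write $L(y,\mu)=\sum_\alpha L_\alpha(y_\alpha,\mu)$. By the minimax theorem, for each $v$ there is $\pi\in\Delta$ such that

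$$\max_{\mu\in\mathcal M}\ H_L(\mu)+v^\top\mu=\max_{\mu\in\mathcal M}\ \sum_y\pi_yL(y,\mu)+v^\top\mu.$$

Evaluating the right side at $\mu_q$ gives $\delta S_{\rm MM}(v,q)\ge\sum_y\pi_y\,\delta L(y,q)$ for every $q$.

Only the point $\sum_y\pi_y\varphi(y)\in\mathbb R^D$ matters here. By Carathéodory's theorem, $\pi$ can therefore be supported on at most $D+1$ outputs. If we decode to its heaviest output, the loss $(D+1)S_{\rm MM}$ satisfies (2) and (3) with $\kappa=D+1$.

**Least squares** (after Ciliberto et al., 2016). For the normalized task of Thm. 2.5, the diameters $\gamma_\alpha=\max L_\alpha$ sum to one, and $|\mathcal Y_\alpha|\le4$ whenever $\gamma_\alpha>0$. The loss

$$S(v,y)=\sum_\alpha\gamma_\alpha\|v_\alpha-\varphi_\alpha(y)\|_2^2$$

has $H_S\le1$ and $\delta S(v,q)=\sum_\alpha\gamma_\alpha\|v_\alpha-(\mu_q)_\alpha\|_2^2$. Let $d(v)$ minimize $L(y,v)$ over $y\in\mathcal Y$. Comparing $d(v)$ with an optimal output and using the Cauchy–Schwarz inequality gives

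$$\delta L(d(v),q)\le\sum_\alpha\gamma_\alpha\|v_\alpha-(\mu_q)_\alpha\|_1\le2\sqrt{\delta S(v,q)}.$$
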